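# Lower Bounds for Integral Farkas Certificates of Systems with Bounded Maximal Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Louveaux and Weismantel showed that integral infeasibility of $Cx\le d$ can be certified by a derived linear system in $\operatorname{rank}(C)$ variables. If the data are integral, $C$ has full column rank $n$, and its $n\times n$ minors are at most $2$ in absolute value, then one variable is enough. We show that $n/4-2$ variables can be necessary when these minors lie in $\{0,\pm4\}$. For every $\varepsilon>0$ and all large $n$, we construct systems that need $(1-\varepsilon)n$ variables although their $n\times n$ minors are bounded in terms of $\varepsilon$ alone. All $n$ variables can be necessary when these minors lie in $\{0,\pm2n^2\}$.

# 1 Introduction

If a rational system of linear equations has no integral solution, then some integral linear form is constant and fractional on its solution set [11]. In the presence of inequalities, several forms may be needed.

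**Theorem 1** [1] *Let $A,C,b,d$ be integral and $\operatorname{rank}(C)\ge1$. The system $Ax=b$, $Cx\le d$ has no integral solution iff there are $k\le\operatorname{rank}(C)$ integral vectors $v^1,\dots,v^k$ with the following property. Finitely many combinations of the constraints, with nonnegative multipliers on the inequalities, can be written in the variables $z_h=(v^h)^Tx$ and have no common solution $z\in\mathbb Z^k$.*

We ask how many of these variables can be saved when the determinants are small. We consider systems

$$Cx\le d,\qquad C\in\mathbb Z^{p\times n},\quad \operatorname{rank}(C)=n,\quad d\in\mathbb Z^p, \tag{1}$$

where an equation is written as two inequalities. Let $\Delta(C)$ be the largest absolute value of an $n\times n$ minor of $C$. Smaller minors are not restricted.

There are reasons to expect a large saving. For $\Delta(C)\le2$, a theorem of Veselov and Chirkov [12] implies that one variable suffices. Paat, Schlöter and Weismantel [9] study the *integrality number*, the least number of integral forms whose integrality yields the integer hull. They bound it in terms of $\Delta(C)$ and $p-n$. The cube with its vertices cut off [3] does need $n$ variables, but its minors are exponentially large.

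The closest lower bound for bounded minors that we know is due to Cevallos, Weltge and Zenklusen [2]. It gives systems with $\Delta(C)=2$ and integrality number $\Omega(\sqrt n/\log n)$, see [9]. Their method also covers extended formulations, which ours does not. However, it concerns nonempty integer hulls, and by [12] it has no analogue for infeasible systems with $\Delta(C)=2$.

In Section 2 we show that $n/4-2$ variables can be necessary for $\Delta(C)=4$. The argument also raises the lower bound on the integrality number for $\Delta(C)=2$ to the optimal order $\Omega(n)$. Section 3 contains a bound on the dimension of certain binary codes. From it we derive our main result in Section 4: for $0<\varepsilon\le1/2$ and all large $n$, there are infeasible systems with $\Delta(C)\le2^{O(\log^2(1/\varepsilon))}$ that need $(1-\varepsilon)n$ variables. One cannot take $\varepsilon=0$ with bounded minors, because a variable can be saved whenever $\Delta(C)\le\sqrt n$. We show that this fails for $\Delta(C)=2n^2$.

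Our systems combine network constraints with congruences, a standard source of bounded minors [8]. We refute certificates with half-integral points, in the spirit of [3] and of the midpoint lemma in [7]. Character sums were used to study the weights of codes of positive rate in [6].

We write $[m]=\{1,\dots,m\}$, $\mathbf 1_S$ for the incidence vector of $S$, and $x(S)=\sum_{i\in S}x_i$. A *code* of length $m$ is a linear subspace of $\mathbb F_2^m$. Its words are identified with subsets of $[m]$, and its *support* is the union of its words.

# 2 The bimodular case revisited

The multipliers in Theorem 1 play no role in counting variables, so we use the following definition.

**Definition 1** *Let $X$ be the set of real solutions of (1). Vectors $v^1,\dots,v^k\in\mathbb Z^n$ form a certificate for $X$ if there is no $x\in X$ with $(v^h)^Tx\in\mathbb Z$ for all $h$. If $X\cap\mathbb Z^n=\emptyset$, then $\kappa(X)$ denotes the smallest possible $k$.*

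The vectors in Theorem 1 have this property. Conversely, if the property holds, then the image of $X$ under $x\mapsto((v^h)^Tx)_h$ is a rational polyhedron without integer points. Linear programming duality expresses a description of it by combinations of the constraints. Thus $\kappa(X)$ is the least number of variables in Theorem 1.

Appending a variable restricted to $[0,1]$ leaves the nonzero absolute values of the maximal minors unchanged. It does not decrease $\kappa$, since the new variable can be set to zero. We call this *padding*.

We first record two upper bounds, which are consequences of known results.

**Theorem 2** *Let $X$ be given by (1), with $X\cap\mathbb Z^n=\emptyset$.*

*(a) If $\Delta(C)\le2$, then $\kappa(X)\le1$.*

*(b) If $n\ge\Delta(C)^2$, then $\kappa(X)\le n-1$.*

**Proof:** (a) We use the theorem of [12] that a full-dimensional polyhedron of the form (1) with $\Delta(C)\le2$ contains an integer point.

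If $X$ is empty, or its affine hull has no integer point, then one form suffices. Otherwise write the affine hull as $\{x\mid C_Ix=d_I\}$ with linearly independent rows $C_I$, and let $x^0$ be an integer point in it. Then $|I|<n$. Choose a unimodular matrix $(K',K)$ such that the columns of $K$ span $\ker(C_I)$. The polyhedron $\{z\mid CKz\le d-Cx^0\}$ is full-dimensional and has no integer point. For every set $J$ of $n-|I|$ rows outside $I$,

$$|\det C_{I\cup J}|=|\det C_IK'|\cdot|\det C_JK|,$$

and the first factor is a positive integer. Hence $\Delta(CK)\le2$, which contradicts [12].

(b) Kuhlmann and Weismantel [5] show that there is $u\in\mathbb Z^n$ with $\|Cu\|_\infty=1$ once $n$ is large in terms of $\Delta(C)$. The condition $n\ge\Delta(C)^2$ is sufficient. Elimination along such a direction is exact, as in [10].

Indeed, let $v^1,\dots,v^{n-1}$ be a basis of the lattice of integral vectors orthogonal to $u$. If these forms are integral at $x\in X$, then $x\in z+\mathbb Ru$ for some $z\in\mathbb Z^n$. The set $\{\theta\mid z+\theta u\in X\}$ is a nonempty closed interval whose finite endpoints are integers. It contains an integer, a contradiction. ■

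For lower bounds we need some notation for codes. Fix a basis of a code $D$ of dimension $r$. Each coordinate $i$ then has a *column* $c_i\in\mathbb F_2^r$, and the words of $D$ are the sets $S(\xi)=\{i\mid c_i^T\xi=1\}$ with $\xi\in\mathbb F_2^r$. Put $\chi_c(\xi)=(-1)^{c^T\xi}$. For a set $Y$ of coordinates we have

$$2\,|S(\xi)\cap Y|=|Y|-G_Y(\xi),\qquad\text{where } G_Y=\sum_{i\in Y}\chi_{c_i}. \tag{2}$$

The next two lemmas are standard, see [13] for divisible codes.

**Lemma 1** *Let $F=\sum_cf_c\chi_c$ with integers $f_c$. If an odd number $a$ divides all values of $F$, then it divides all $f_c$.*

**Proof:** By orthogonality, $2^rf_c=\sum_\xi F(\xi)\chi_c(\xi)$. ■

**Lemma 2** *Let $\alpha\ge2$ be an integer and $D$ a code of length $m$. If $2\alpha$ divides the size of every word, then $\dim D\le m/2$.*

**Proof:** If $\alpha$ is even, then the identity $|S\triangle T|=|S|+|T|-2|S\cap T|$ shows that any two words have an even intersection. Hence $D\subseteq D^\perp$.

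If $\alpha$ is odd, apply Lemma 1 to $m-G_{[m]}$. The multiplicity of every nonzero column is divisible by $\alpha$. So there are at most $m/3$ distinct nonzero columns, and they span $\mathbb F_2^r$. ■

We can now show that Theorem 2(a) does not extend to $\Delta(C)=4$, even with $o(n)$ variables.

**Theorem 3** *Let $\Delta$ be a composite number and $n\ge4$. There is a system (1) without integral solutions whose $n\times n$ minors lie in $\{0,\pm\Delta\}$ and for which $\kappa(X)\ge n/4-2$.*

**Proof:** Write $\Delta=\alpha\beta$ with $\alpha,\beta\ge2$. In the variables $y,z\in\mathbb R^m$ and $w_1,w_2$, consider

$$\begin{aligned}
&y\ge0,\quad z\ge0,\quad y_i+z_j\le1\quad(i,j\in[m]),\\
&1\le y([m])-\alpha w_1\le\alpha-1,\\
&1\le z([m])-\beta w_2\le\beta-1.
\end{aligned}\tag{3}$$

In an integral solution, the last two lines force $y\neq0$ and $z\neq0$, which the first line forbids.

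The matrix has full column rank. A nonsingular submatrix of order $2m+2$ contains exactly one row involving $w_1$ and exactly one involving $w_2$. Expanding along these two columns gives the factor $\pm\alpha\beta$. The rest is a submatrix of the first line of (3), which is totally unimodular. So the minors are as claimed.

Let $v^1,\dots,v^k$ be integral vectors with $k<m/2-1$, and write $v^h_y$ for the $y$-part of $v^h$. The code

$$D=\{S\subseteq[m]\mid |S|\text{ is even and }v^h_y(S)\text{ is even for all }h\}$$

has dimension at least $m-k-1>m/2$. By Lemma 2 it contains a word $S$ for which the integer $|S|/2$ is not divisible by $\alpha$. In the same way, the $z$-parts give a set $T$ with $|T|/2$ not divisible by $\beta$. The point

$$y=\tfrac12\mathbf 1_S,\quad z=\tfrac12\mathbf 1_T,\quad w_1=\Big\lfloor\frac{|S|}{2\alpha}\Big\rfloor,\quad w_2=\Big\lfloor\frac{|T|}{2\beta}\Big\rfloor$$

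satisfies (3), and all $k$ forms are integral at it. Hence $\kappa(X)\ge m/2-1$. Take $m=\lfloor n/2\rfloor-1$, and pad if $n$ is odd. ■

**Example 1.** Let $\alpha=\beta=2$ and let $m$ be even. Suppose that the forms

$$y_{2i-1}-y_{2i}\quad(i\in[m/2]),\qquad w_1-\sum_iy_{2i},\qquad w_2$$

are integral at a solution of (3). The differences add up to the odd number $1+2(w_1-\sum_iy_{2i})$, so one of them is nonzero. Thus some $y_i$ is at least $1$. This forces $z=0$ and $w_2=-1/2$, a contradiction. For this system we therefore have $m/2-1\le\kappa(X)\le m/2+2$.

Dropping one congruence gives a bound on the integrality number. Formally, this is the least $k$ for which some $V\in\mathbb Z^{k\times n}$ satisfies $\operatorname{conv}\{x\in X\mid Vx\in\mathbb Z^k\}=\operatorname{conv}(X\cap\mathbb Z^n)$.

**Corollary 4** *For $m\ge1$ and $n=3m+1$, there is a system (1) with $\Delta(C)=2$ and integrality number at least $(n-4)/3$.*

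**Proof:** For $y\in\mathbb R^{2m}$, $z\in\mathbb R^m$ and $w\in\mathbb R$, impose $y,z\ge0$, all inequalities $y_i+z_j\le1$, and $y([2m])-2w=1$. As above, $\Delta(C)=2$. Every integral solution has $z=0$.

Take $k\le m-2$ integral forms. The code defined by their $y$-parts as in Theorem 3 has dimension greater than $m$. By Lemma 2 it has a word $S$ with $|S|\equiv2\pmod4$. Since $k<m$, there is also a nonempty $T\subseteq[m]$ on which all $z$-parts have an even sum. All forms are integral at the solution $(\frac12\mathbf 1_S,\frac12\mathbf 1_T,(|S|-2)/4)$, which lies outside the integer hull. ■

# 3 From one partition to many

However large $\alpha$ and $\beta$ are, system (3) needs at most about half of its variables, because $y_1,\dots,y_m,w_1,w_2$ form a certificate. To go further, we will let the system choose among several partitions of its variables into two blocks.

This raises a new difficulty. When a certificate has almost $n$ forms, its code has small rate and need not have a nonzero word inside either block. We must therefore find a single word that works for both blocks.

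**Lemma 3** *Let $q$ be a positive integer and let $a>6q^2$ be odd. Let $D$ be a code, and let $Y,Z$ be disjoint sets of at least $36q^2$ coordinates each. Suppose that the columns indexed by $Y\cup Z$ can be partitioned into $q$ linearly independent families. Then $D$ has a word $S$ such that neither $|S\cap Y|$ nor $|S\cap Z|$ is divisible by $a$.*

**Proof:** Let $\rho(c)$ be the number of pairs $(i,j)\in Y\times Z$ with $c_i+c_j=c$, and put $P=|Y||Z|$. Then

$$G_YG_Z=\sum_c\rho(c)\chi_c,\qquad\sum_c\rho(c)=P.$$

We first bound $\sum_c\rho(c)^2$. Norms are taken with respect to the uniform distribution of $\xi$. If the columns indexed by $I$ are linearly independent, then $G_I$ is a sum of $|I|$ independent uniform signs. Hence $\|G_I\|_4^4\le3|I|^2$. Splitting $Y$ into such sets $I_1,\dots,I_q$ gives

$$\|G_Y\|_4\le3^{1/4}\sum_{t=1}^q|I_t|^{1/2}\le3^{1/4}(q|Y|)^{1/2},$$

and likewise for $Z$. By Parseval's identity and the Cauchy–Schwarz inequality,

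$$\sum_c\rho(c)^2=\|G_YG_Z\|_2^2\le\|G_Y\|_4^2\,\|G_Z\|_4^2\le3q^2P. \tag{4}$$

Suppose that the required word does not exist. By (2), $a$ then divides all values of

$$(|Y|-G_Y)(|Z|-G_Z).$$

Let $E=\{0\}\cup\{c_i\mid i\in Y\cup Z\}$. For $c\notin E$, the coefficient of $\chi_c$ in this product is $\rho(c)$. By Lemma 1 it is divisible by $a$, so $\rho(c)\le\rho(c)^2/a$. Hence (4) gives

$$\sum_{c\notin E}\rho(c)\le\frac{3q^2P}{a}<\frac P2.$$

Moreover, $|E|\le1+|Y|+|Z|\le3P/(36q^2)$. The Cauchy–Schwarz inequality and (4) give

$$\sum_{c\in E}\rho(c)\le\big(|E|\cdot3q^2P\big)^{1/2}\le\frac P2.$$

Together these bounds contradict $\sum_c\rho(c)=P$. ■

We next fix the partitions. Let $\ell\ge2$, $m\ge1$ and

$$q=2^\ell,\qquad a=6q^2+1,\qquad N=mq.$$

Give each $i\in[N]$ a *type* $\tau(i)\in\{0,1\}^\ell$, so that every type occurs $m$ times. For $s\in[\ell]$ put

$$Y_s=\{i\mid\tau(i)_s=1\},\qquad Z_s=\{i\mid\tau(i)_s=0\}.$$

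**Theorem 5** *Let $D$ be a code of length $N$. Suppose that, for every $S\in D$ and every $s\in[\ell]$, at least one of $|S\cap Y_s|$ and $|S\cap Z_s|$ is divisible by $a$. Then*

$$\dim D\le2m+36\ell q^2.$$

**Proof:** Choose a subcode $D'$ that maximizes $q\dim D'-|R|$, where $R$ is the support of $D'$. Comparison with $D$ gives $q\dim D'\ge q\dim D-N$, and hence

$$|R|\ge\dim D'\ge\dim D-m. \tag{5}$$

For $F\subseteq R$, let $\operatorname{rk}(F)$ be the rank of the columns of $D'$ indexed by $F$. The words of $D'$ that avoid $F$ form a subcode of dimension $\dim D'-\operatorname{rk}(F)$, with support contained in $R\setminus F$. The choice of $D'$ therefore implies

$$|F|\le q\operatorname{rk}(F)\qquad\text{for all }F\subseteq R.$$

By the matroid partition theorem [4], this is exactly the condition under which the columns indexed by $R$ can be partitioned into $q$ linearly independent families.

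Apply Lemma 3 to $D'$ and the sets $R\cap Y_s$ and $R\cap Z_s$. By our hypothesis, one of these two sets has fewer than $36q^2$ elements. Remove such a set from $R$ for each $s$. All remaining coordinates have the same type, so there are at most $m$ of them. Thus $|R|\le m+36\ell q^2$, and (5) completes the proof. ■

# 4 Systems that need almost all variables

It remains to realize the $\ell$ partitions in one system, with minors that do not grow with $N$. We use a single set of difference constraints for all partitions, together with $\ell$ variables that select one of them. This gives our main result.

**Theorem 6** *Let $\ell\ge2$ and $n\ge2^\ell+3\ell$. There is a system (1) without integral solutions such that*

$$\Delta(C)\le2^{8\ell^2}\qquad\text{and}\qquad\kappa(X)\ge(1-2^{1-\ell})\,n-37\ell\,4^\ell.$$

*In particular, if $0<\varepsilon<1$ and $\ell=\lceil\log_2(4/\varepsilon)\rceil$, then $\kappa(X)\ge(1-\varepsilon)n$ for all sufficiently large $n$.*

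**Proof:** We keep the notation of Section 3 and take $m=\lfloor(n-3\ell)/q\rfloor$. The variables are $x\in\mathbb R^N$ and $\lambda,w,w'\in\mathbb R^\ell$. The constraints are

$$\lambda\ge0,\qquad\lambda_1+\dots+\lambda_\ell=1, \tag{6}$$

$$-1\le x_i-\tau(i)^T\lambda\le0\qquad(i\in[N]), \tag{7}$$

$$x_i-x_j\le1\qquad(i,j\in[N],\ i\ne j), \tag{8}$$

$$\lambda_s\le x(Y_s)-aw_s\le a-1,\qquad\lambda_s\le x(Z_s)-aw'_s\le a-1\qquad(s\in[\ell]). \tag{9}$$

The rows (6), (7) and (9) contain a nonsingular triangular submatrix of order $N+3\ell$. So the matrix has full column rank.

*Infeasibility.* In an integral solution, $\lambda$ is a unit vector $e_s$. By (7), $x_i\in\{0,1\}$ on $Y_s$ and $x_j\in\{-1,0\}$ on $Z_s$. By (9), neither $x(Y_s)$ nor $x(Z_s)$ is zero. So some $x_i$ equals $1$ and some $x_j$ equals $-1$, which violates (8).

*The minors.* Take a nonsingular submatrix of order $N+3\ell$. It contains at least one of the two rows involving $w_s$. If it contains both, replace one of them by their sum, which is the unit vector of $\lambda_s$. Do the same for each $w'_s$. Each of these $2\ell$ columns now has a single nonzero entry $\pm a$. Expansion yields the factor $\pm a^{2\ell}$ and leaves a square matrix in the columns $(x,\lambda)$. Up to sign, its rows have the forms

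$$(e_i-e_j,\,0),\qquad(e_i,\,-g),\qquad(0,\,g),\qquad\text{with }g\in\{0,1\}^\ell.$$

If there is a row of the first form, add column $i$ to column $j$ and expand along that row. This identifies $i$ with $j$. No other row becomes zero, since the matrix is nonsingular, so all rows keep their forms. Repeat until no row of the first form is left.

For each remaining $x$-column, choose one row $(e_i,-g)$ that meets it, subtract this row from the other such rows, and expand along the column. We are left with an $\ell\times\ell$ matrix with entries in $\{0,\pm1\}$. Hadamard's inequality gives

$$\Delta(C)\le a^{2\ell}\ell^{\ell/2}\le2^{2\ell(2\ell+3)+\ell^2/2}\le2^{8\ell^2}.$$

*The number of variables.* Let $v^1,\dots,v^k$ be a certificate, with $x$-parts $v^h_x$. Let $D$ consist of all $S\subseteq[N]$ for which the numbers

$$v^h_x(S)\quad(h\in[k]),\qquad|S\cap Y_t|,\quad|S\cap Z_t|\quad(t\in[\ell])$$

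are even. This is a code of dimension at least $N-k-2\ell$. We claim that it satisfies the hypothesis of Theorem 5.

Otherwise there are $S\in D$ and $s\in[\ell]$ such that $a$ divides neither $|S\cap Y_s|$ nor $|S\cap Z_s|$. Put

$$\lambda=e_s,\qquad x=\tfrac12\big(\mathbf 1_{S\cap Y_s}-\mathbf 1_{S\cap Z_s}\big),\qquad w_t=\Big\lfloor\frac{x(Y_t)}a\Big\rfloor,\qquad w'_t=\Big\lfloor\frac{x(Z_t)}a\Big\rfloor.$$

This point satisfies (6), (7) and (8). Since $2x\equiv\mathbf 1_S\pmod2$, the numbers $x(Y_t)$, $x(Z_t)$ and $(v_x^h)^Tx$ are integers. The middle terms in (9) therefore lie in $\{0,\dots,a-1\}$. For the index $s$ they are nonzero, by the choice of $S$. So (9) holds as well. Since $\lambda,w,w'$ are integral, all forms of the certificate are integral at this point. This contradiction proves the claim.

Theorem 5 now gives $N-k-2\ell\le2N/q+36\ell q^2$. Pad the system to $n$ variables. Using $N\ge n-3\ell-q$, we obtain

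$$\kappa(X)\ge\Big(1-\frac2q\Big)n-5\ell-q-36\ell q^2\ge\Big(1-\frac2q\Big)n-37\ell q^2.\qquad■$$

At the price of a larger constant, all nonzero maximal minors can be given the same absolute value. For each type $\tau$, introduce variables $u_\tau,u'_\tau$ with

$$0\le u_\tau\le1,\qquad u_\tau-\tau^T\lambda-2u'_\tau=0,$$

and replace $\tau(i)^T\lambda$ in (7) by $u_{\tau(i)}$. Integrality forces $u_\tau=\tau^T\lambda$, so the system remains infeasible. The half-integral points above extend by the integers $u_\tau=\tau_s$ and $u'_\tau=0$. Expansion along the columns $w,w',u'$ now leaves a totally unimodular matrix. Hence the bound $(1-\varepsilon)n$ also holds, for large $n$, with maximal minors in $\{0,\pm2^qa^{2\ell}\}$.

By Theorem 2(b), the last variable can be forced only if the minors grow with $n$. Quadratic growth is enough.

**Theorem 7** *For every $n\ge2$ there is a system (1) without integral solutions whose $n\times n$ minors lie in $\{0,\pm2n^2\}$ and for which $\kappa(X)=n$.*

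**Proof:** The variables are $x_1,\dots,x_{n-1},w$, and $x_n$ abbreviates $-(x_1+\dots+x_{n-1})$. Consider

$$x_i-x_j\le1\quad(i,j\in[n],\ i\ne j),\qquad1\le2\sum_{i=1}^nix_i-2nw\le2n-1. \tag{10}$$

The difference constraints describe the Voronoi cell of the root lattice $A_{n-1}=\{x\in\mathbb Z^n\mid x([n])=0\}$. A nonzero vector of this lattice has a positive and a negative entry, so it violates one of them. For $x=0$, the last constraint has no integral solution $w$. Thus (10) has no integral solution.

A nonsingular submatrix of order $n$ consists of one row involving $w$ and of $n-1$ differences that form a spanning tree on $[n]$. The vectors $e_i-e_j$ of a spanning tree are a basis of $A_{n-1}$, as are the vectors $e_i-e_n$ that correspond to our variables. The Gram determinant of this lattice is $n$. Hence the minor is $\pm2n\cdot n$.

Take at most $n-1$ integral forms. Some nonzero vector $(g,\gamma)\in\{0,1\}^{n-1}\times\{0,1\}$ makes all of them even. It suffices to find a solution of (10) that is congruent to $\frac12(g,\gamma)$ modulo $\mathbb Z^n$. If $g=0$, take $x=0$ and $w=-1/2$.

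Otherwise let $S$ be the support of $g$, with $n$ added if that support has odd size. We claim that there is $\sigma\in\{0,\pm1\}^n$ with support $S$ such that

$$\sum_i\sigma_i=0\qquad\text{and}\qquad H:=\sum_ii\sigma_i\not\equiv0\pmod n.$$

For $|S|=2$ this is clear. For $|S|\ge4$, start with any signs of sum zero and fix $i$ with $\sigma_i=1$. At least two indices $j$ have $\sigma_j=-1$, and at most one of them satisfies $|j-i|=n/2$. Choose one that does not. Exchanging $\sigma_i$ and $\sigma_j$ changes $H$ by $2(j-i)\not\equiv0\pmod n$. So the claim holds before or after the exchange.

Put $x=\sigma/2$, which satisfies the difference constraints. As $w$ runs through $\gamma/2+\mathbb Z$, the number $H-2nw$ runs through a nonzero residue class modulo $2n$. One of its values lies in $[1,2n-1]$, and this gives the required solution. ■

These bounds also apply to refutations by split cuts and by branching on integral forms, in the original variables. A point of $X$ at which all the forms used are integral survives every cut and follows some branch. Such a refutation therefore uses at least $\kappa(X)$ different forms.

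In summary, the order of the bound $\operatorname{rank}(C)$ in Theorem 1 cannot be improved under any fixed bound $\Delta\ge4$ on the maximal minors. The fraction of the variables that can always be saved, for large $n$, tends to zero as $\Delta$ grows. The least value of $\Delta(C)$ for which all $n$ variables can be necessary lies between $\sqrt n$ and $2n^2$. Our constructions do not cover $\Delta(C)=3$, or matrices whose minors of every order are bounded. We also do not decide whether, for each fixed $\Delta$, some positive fraction of the variables can always be saved.
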